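# Fault-tolerant parallel methods for pseudomonotone equilibrium problems and fixed point problems for quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent finite systems of pseudomonotone equilibrium problems and fixed point problems for quasi-nonexpansive mappings in Hilbert spaces. We keep the convexity, Lipschitz-type, weak semicontinuity and demiclosedness hypotheses of Hieu, Thai and Kumam. An iteration solves at most one strongly convex program per bifunction and evaluates each mapping at most once. We allow an unknown set of iterations to return arbitrary values, while the other iterations and the coordinator are exact.

The first algorithm is a randomized hybrid method that stores and rechecks earlier results. Suppose that the faulty iterations have upper density below $1/2$ and that the occurrence of a fault does not depend on the current random choice. Then, almost surely, the method converges strongly to the solution nearest to the starting point, with residual $O(n^{-1/2}\ln n\ln\ln n)$. The second algorithm is deterministic. Given a bound $\beta_n=o(n)$ on the number of faults in the first $n$ iterations, it converges strongly with residual $O(n^{-1/2}+\beta_n/n)$, however the faults are placed.

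Examples in $\ell^2$ show that the threshold $1/2$ is sharp and that deterministic methods can guarantee only a logarithmic rate at positive density. They also show that the second rate is optimal in the worst case for $\beta_n=n^\theta$, $1/2\le\theta<1$.

**Keywords** Equilibrium problem · Fixed point problem · Hybrid method · Parallel computation · Fault tolerance

**Mathematics Subject Classification** 90C33 · 47J25 · 68W10 · 68W20

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. For a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem asks for a point of
$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
Variational inequalities, convex programs and Nash equilibrium models can be written in this form. We consider the following system.

**Problem 1.1** Given bifunctions $f_i$ and mappings $S_i:C\to C$, $i\in I=\{1,\dots,N\}$, find the point nearest to a given $x_0\in H$ in
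$$\Omega=\bigcap_{i\in I}\big(EP(f_i,C)\cap Fix(S_i)\big).$$

Families of unequal sizes are covered by adding zero bifunctions or identity mappings.

Hieu, Muu and Anh [12] treated nonexpansive $S_i$ by parallel hybrid versions of the extragradient method [19]. Hieu, Thai and Kumam [14], building on [17], allowed quasi-nonexpansive mappings and used only one program per bifunction. Their method has the form
$$y^i_{n+1}=\operatorname*{argmin}_{y\in C}\{\lambda f_i(y^i_n,y)+\tfrac12\|x_n-y\|^2\},\qquad x_{n+1}=P_{C_n\cap Q_n}(x_0).\tag{1}$$
Here $Q_n=\{z:\langle x_0-x_n,z-x_n\rangle\le0\}$, and $C_n$ is an intersection of $2N$ halfspaces built from the points $y^i_{n+1}$ and $S_iy^i_{n+1}$. Their main result [14, Theorem 3.1] is the strong convergence of $x_n$ to $P_\Omega(x_0)$ under Conditions 1 and 2 of Sect. 3. Related work dispenses with demiclosedness [2], monotonicity [5] or knowledge of the constants [13], or treats countable families [22].

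These theorems assume that every subproblem is solved correctly, and (1) cannot survive even one exception. Take $H=C=\mathbb R$, $f_1=0$, $S_1x=x$ and $x_0=0$, so that $P_\Omega(x_0)=0$. If one evaluation returns $S_1(0)=1$, the resulting halfspace excludes $0$. Since $x_{n+1}\in Q_n$ forces $|x_{n+1}|\ge|x_n|$, the iterates never approach $0$ again.

Standard perturbation results restrict the size of the errors. They assume summability [4], or give a final accuracy that depends on the size of the errors [15]. Methods for permanently corrupted agents or equations [10, 11] allow large errors, but need redundancy among the subproblems. In this paper we restrict only how often errors occur, and we assume no redundancy. Let $B_n$ be the number of faulty iterations among the first $n$. Under the hypotheses on the data in [14, Theorem 3.1], we prove the following.

(a) Suppose $\limsup B_n/n<1/2$ and the faults are *blind*, meaning that their occurrence does not depend on the current random choice of the method. Then a randomized method converges strongly to $P_\Omega(x_0)$ almost surely, with residual $O(n^{-1/2}\ln n\ln\ln n)$. It need not know the density (Theorem 3.1).

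(b) If $B_n\le\beta_n=o(n)$ for a known nondecreasing sequence $\beta_n$, a deterministic method converges strongly with residual $O(n^{-1/2}+\beta_n/n)$, even for faults that are not blind (Theorem 4.1).

(c) No method tolerates density $1/2$. At positive density, a polynomial worst-case rate is impossible without randomization or without blindness. The rate in (b) is optimal for $\beta_n=n^\theta$, $1/2\le\theta<1$ (Theorem 5.1).

We know of no earlier results of this kind for Problem 1.1. The price of fault tolerance is that the coordinator stores a growing number of vectors.

Several ingredients come from elsewhere. Searching with a linear number of lies, including a threshold at $1/2$, is studied in [21]. Rechecking and backtracking are used for independent errors in [6] and for noisy communication in [20]. Corruptions fixed before a random choice appear in [16], and inverse-probability weights in [1]. Sect. 4 uses Polyak's switching rule [18] and a perceptron-type estimate as in [8]. The main new ingredient is a rule that rechecks each stored result at a rate inversely proportional to its age. It makes all stored results correct simultaneously at a positive fraction of the times.

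Sect. 2 contains definitions and the fault model. Sects. 3 and 4 present and analyze the algorithms. Sect. 5 gives the lower bounds.

## 2 Preliminaries

**Definition 2.1** A mapping $S:C\to C$ is

(i) *quasi-nonexpansive* if $Fix(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for $x\in C$, $p\in Fix(S)$;

(ii) *demiclosed at zero* if $y_n\rightharpoonup y$ and $\|Sy_n-y_n\|\to0$ imply $Sy=y$.

**Definition 2.2** A bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It satisfies the *Lipschitz-type condition* with constants $c_1,c_2>0$ if
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\quad\forall x,y,z\in C.$$

Fix $\lambda>0$. For $y\in C$ and $x\in H$ put
$$T_i(y,x)=\operatorname*{argmin}_{z\in C}\{\lambda f_i(y,z)+\tfrac12\|z-x\|^2\}.$$
We recall two standard properties of proximal mappings [3].

**Lemma 2.1** *If $f_i(y,\cdot)$ is convex and lower semicontinuous, then $T_i(y,\cdot)$ is well defined and nonexpansive, and $v=T_i(y,x)$ satisfies*
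$$\lambda f_i(y,z)\ge\lambda f_i(y,v)+\langle x-v,z-v\rangle\quad\forall z\in C.\tag{2}$$

**Lemma 2.2** [7] *Let $X_1,\dots,X_T$ be martingale differences with $|X_n|\le W$, whose conditional variances sum to at most $V$. Then, for $a>0$,*
$$\mathbb P\Big(\sum_n X_n\ge a\Big)\le\exp\Big(-\frac{a^2}{2(V+Wa)}\Big).$$

The mappings $S_i$ may be discontinuous and the iterates may lie outside $C$. We therefore measure accuracy by the residual
$$r(x)=\max_{i\in I}\ \inf_{y\in C}\ \max\{\|x-y\|,\ \|y-S_iy\|,\ \|y-T_i(y,y)\|\}.$$

In one *iteration*, a reliable coordinator sends one query to the processors and receives a reply. There are two kinds of query:

- a point $x\in H$, whose correct reply is $P_Cx$;
- a tuple $(x,y^1,\dots,y^N)$, whose correct reply is $\big(v^i,f_i(y^i,v^i),S_iv^i\big)_{i\in I}$, where $v^i=T_i(y^i,x)$.

If some $y^i\notin C$, the correct reply is zero by convention. The processors thus solve no more programs per iteration than in (1). After iteration $n$ the coordinator outputs a point $x_n$.

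**Definition 2.3** Write $\chi_n=1$ if iteration $n$ is *faulty* and $\chi_n=0$ otherwise, and put $B_n=\chi_1+\dots+\chi_n$. The reply is correct when $\chi_n=0$ and arbitrary when $\chi_n=1$. The coordinator does not observe $\chi_n$.

If the method makes a random choice $J_n$ at iteration $n$, the faults are *blind* when each $J_n$ is independent of $(\chi_1,\dots,\chi_n,J_1,\dots,J_{n-1})$.

For a method with independent choices, every fixed set of faulty iterations is blind, however long its bursts are. So are faults decided from the whole past before the current choice is made. Blindness does not restrict the wrong values.

## 3 Parallel audited hybrid method

In Sects. 3 and 4 we assume that $\Omega\ne\emptyset$ and that the following conditions of [14] hold for every $i\in I$.

**Condition 1**

A1. $f_i(x,x)=0$ on $C$, and $f_i$ is pseudomonotone.

A2. $f_i$ satisfies the Lipschitz-type condition with constants $c_1,c_2$.

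A3. $f_i(\cdot,y)$ is weakly sequentially upper semicontinuous for each $y\in C$.

A4. $f_i(x,\cdot)$ is convex and subdifferentiable on $C$ for each $x\in C$.

**Condition 2** $S_i$ is quasi-nonexpansive and demiclosed at zero.

The set $\Omega$ is then closed and convex [14, Sect. 3]. We take $0<\lambda<1/(2\max\{c_1,c_2\})$, which includes the range used in [14], and write
$$x^\dagger=P_\Omega(x_0),\qquad R=\|x^\dagger-x_0\|,\qquad \kappa=1-2\lambda c_1.$$

A *test* at $x\in H$ is an extragradient step carried out in three queries. These compute
$$y_0=P_Cx,\qquad y_1^i=T_i(y_0,x),\qquad y_2^i=T_i(y_1^i,x).$$
From the replies we form
$$\ell_i(z)=\lambda f_i(y_1^i,y_2^i)+\langle x-y_2^i,z-y_2^i\rangle,$$
$$E^i=\{z\in H:\ell_i(z)\le0\},\qquad F^i=\{z\in H:\|S_iy_1^i-z\|\le\|y_1^i-z\|\}.$$
Let $G(x)$ be the one of these $2N$ sets farthest from $x$, with ties broken in a fixed order. Put $\delta(x)=\operatorname{dist}(x,G(x))$ and, if $\delta(x)>0$, put $u(x)=(P_{G(x)}x-x)/\delta(x)$.

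The same formulas applied to possibly wrong replies give the *reported* $G$, $\delta$ and $u$. In that case an empty $E^i$ is replaced by $H$.

The *basic scheme* is the Haugazeau-type iteration [9]
$$\xi_0=x_0,\qquad \xi_{m+1}=P_{Q_m\cap G(\xi_m)}(x_0),\qquad Q_m=\{z:\langle x_0-\xi_m,z-\xi_m\rangle\le0\}.\tag{3}$$
If wrong replies make the intersection empty, we set $\xi_{m+1}=\xi_m$. Let $\xi[M]$ be the first of $\xi_0,\dots,\xi_{M-1}$ with the smallest reported $\delta$. The *exact run* is (3) with all replies correct.

The algorithm keeps a table of *records*. A record has a label $(s,q)$, where $s\ge1$ is an integer and $q$ is a query, and a list of weighted replies to $q$. Its *value* is the reply carrying more than half of the total weight, or zero if there is no such reply.

To *replay* a set of records, run (3) from the beginning without contacting the processors. When the $s$-th query of the run is $q$, use the value of the record labelled $(s,q)$ as the reply. Stop at the first label that is missing from the set.

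**Algorithm 3.1 (Parallel audited hybrid method)**

**Initialization.** Start with an empty table. Put $t_0=0$ and, for $k\ge1$ and $1\le j\le k$,
$$\omega_k=\ln\ln(k+15),\qquad L_k=\lceil\omega_k\ln^2(k+1)\rceil,\qquad t_k=L_1+\dots+L_k,$$
$$h_k=1+\tfrac12+\dots+\tfrac1k,\qquad w_{j,k}=h_k(k-j+1).$$
Set $k=1$.

**Step 1.** Replay records $1,\dots,k-1$. Open record $k$ with the first missing label.

**Step 2.** In each iteration $n$ with $t_{k-1}<n\le t_k$, draw $J_n\in\{1,\dots,k\}$ independently, with $\mathbb P(J_n=j)=1/w_{j,k}$. Send the query of record $J_n$, and add the reply to that record with weight $w_{J_n,k}$.

**Step 3.** Replay the records $j\le k/\omega_k$. If this replay completes exactly $M\ge1$ tests, output its point $\xi[M]$ as $x_n$ for $t_k\le n<t_{k+1}$. If it completes none, output $x_0$. Set $k:=k+1$ and return to Step 1.

Only Step 2 uses the processors, and the projections in (3) are explicit and do not involve $C$. Records are never deleted. A burst of faults can therefore divert the replay for a while without erasing earlier progress.

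We begin with the properties of a correct test.

**Lemma 3.1**

(i) *$\Omega\subset G(x)$. In particular, if $\delta(x)>0$, then $\langle u(x),p-x\rangle\ge\delta(x)$ for all $p\in\Omega$.*

(ii) *$r(x)\le4\kappa^{-1/2}\delta(x)$.*

(iii) *If $\delta(z_n)\to0$ and $\limsup\|z_n-x_0\|\le R$, then $z_n\to x^\dagger$.*

*Proof* Fix $i$ and omit it from the notation.

(i) Let $p\in\Omega$. By (2) and A1, $\ell(p)\le\lambda f(y_1,p)\le0$, so $p\in E$. Quasi-nonexpansiveness gives $p\in F$.

(ii) Put $a=\|x-y_1\|$, $b=\|x-y_2\|$, $d=\|y_2-y_1\|$ and $\delta=\delta(x)$. Since $y_0=P_Cx$ and $y_1\in C$, we have $\|y_1-y_0\|\le a$. By A2 and (2),
$$\begin{aligned}\lambda f(y_1,y_2)&\ge\lambda f(y_0,y_2)-\lambda f(y_0,y_1)-\lambda c_1a^2-\lambda c_2d^2\\&\ge\langle x-y_1,y_2-y_1\rangle-\lambda c_1a^2-\lambda c_2d^2.\end{aligned}$$
The inner product equals $(a^2+d^2-b^2)/2$. Hence
$$\ell(x)\ge\tfrac12b^2+\tfrac\kappa2a^2.\tag{4}$$
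The function $\ell$ is $b$-Lipschitz and nonpositive on $E$, so $\ell(x)\le b\delta$. Thus $\kappa a^2+(b-\delta)^2\le\delta^2$, which gives
$$a\le\kappa^{-1/2}\delta,\qquad b\le2\delta,\qquad \|Sy_1-y_1\|=2\operatorname{dist}(y_1,F)\le2(a+\delta).\tag{5}$$
By Lemma 2.1, $\|y_1-T(y_1,y_1)\|\le d+a\le2a+b$. Taking $y=y_1$ in the definition of $r$ proves (ii).

(iii) Let $z_n\rightharpoonup p$ along a subsequence, and let $y_{1,n}$ and $\ell_n$ come from the test at $z_n$. By (5), $y_{1,n}\rightharpoonup p\in C$ and $Sy_{1,n}-y_{1,n}\to0$, so $Sp=p$. For $z\in C$, relations (2), (4) and (5) give
$$\lambda f(y_{1,n},z)\ge\ell_n(z)\ge-2\delta(z_n)\|z-z_n\|\to0.$$
By A3, $f(p,z)\ge0$. This holds for every $i$, so $p\in\Omega$. Since $\|p-x_0\|\le R$, we get $p=x^\dagger$. Thus the whole sequence converges weakly to $x^\dagger$, and $\limsup\|z_n-x_0\|\le\|x^\dagger-x_0\|$ makes the convergence strong. □

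**Lemma 3.2** *In the exact run, $r(\xi[M])\le4R/\sqrt{\kappa M}$, and $\xi[M]\to x^\dagger$ as $M\to\infty$.*

*Proof* We have $\Omega\subset Q_0=H$. If $\Omega\subset Q_m$, then Lemma 3.1(i) and the characterization of the projection give $\Omega\subset Q_m\cap G(\xi_m)\subset Q_{m+1}$. Hence $\|\xi_m-x_0\|\le R$ for all $m$. Since $\xi_{m+1}\in Q_m\cap G(\xi_m)$,
$$\|\xi_{m+1}-x_0\|^2-\|\xi_m-x_0\|^2\ge\|\xi_{m+1}-\xi_m\|^2\ge\delta(\xi_m)^2.$$
Summing gives $\delta(\xi[M])\le R/\sqrt M$. Now apply Lemma 3.1(ii) and (iii). □

We call the iterations $t_{k-1}<n\le t_k$ *block $k$*. The sequence $L_k$ is nondecreasing, and $L_{\lceil ck\rceil}/L_k\to1$ for every $c\in(0,1)$. Therefore
$$t_k\sim kL_k\sim k\,\omega_k\ln^2k.\tag{6}$$

**Lemma 3.3** *Assume that the faults are blind. Fix $\eta\in(0,1)$ and put $D_0=0$ and $D_k=(1-\eta)t_k-2B_{t_k}$. Almost surely there is $k_0$ with the following property. If $k\ge k_0$, $1\le j\le k$ and $D_k\ge D_{j-1}$, then the value of record $j$ after block $k$ is the correct reply.*

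*Proof* Fix $j\le k$, and put $T=t_k-t_{j-1}$ and $W=w_{j,k}$. For an iteration $n$ in block $l$, where $j\le l\le k$, define
$$X_n=(1-2\chi_n)\big(1-w_{j,l}\mathbf 1_{\{J_n=j\}}\big).$$
By blindness, these are martingale differences for the filtration $\sigma(\chi_1,\dots,\chi_{n+1},J_1,\dots,J_n)$. They satisfy $|X_n|\le W$, and each has conditional variance $w_{j,l}-1\le W$.

Since the block lengths are nondecreasing, $T\ge(k-j+1)t_k/k$. Lemma 2.2 yields
$$\mathbb P\Big(\sum_nX_n\ge\eta T\Big)\le\exp\Big(-\frac{\eta^2T}{4W}\Big)\le\exp\Big(-\frac{\eta^2t_k}{4kh_k}\Big).$$
By (6), $t_k/(kh_k)\sim\omega_k\ln k$. The last bound is therefore at most $k^{-3}$ for large $k$. Sum over $j\le k$ and apply the Borel–Cantelli lemma. Almost surely, $\sum_nX_n<\eta T$ for all large $k$ and all $j\le k$.

Let $Z$ be the weight that record $j$ has received in nonfaulty iterations, minus the weight it has received in faulty ones, by the end of block $k$. For such $k$,
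$$Z=\sum_{n=t_{j-1}+1}^{t_k}(1-2\chi_n)-\sum_nX_n>D_k-D_{j-1}.$$
If $D_k\ge D_{j-1}$, then $Z>0$, so the correct reply carries more than half of the weight. □

We can now prove the main result.

**Theorem 3.1** *Assume Conditions 1 and 2, $\Omega\neq\emptyset$, and blind faults. Put $\rho=\limsup B_n/n$. Almost surely on the event $\{\rho<1/2\}$, the sequence generated by Algorithm 3.1 converges strongly to $P_\Omega(x_0)$, and*
$$\limsup_{n\to\infty}\frac{\sqrt n\;r(x_n)}{\ln n\,\ln\ln n}\le\frac{10R}{\sqrt{\kappa(1-2\rho)}}.$$

*Proof* Consider an outcome for which $\rho<1/2$ and the conclusion of Lemma 3.3 holds for every rational $\eta\in(0,1)$. Fix a rational $\eta$ with $0<2\eta<1-2\rho$. Then
$$D_k\ge\eta t_k\quad\text{for all large }k.\tag{7}$$

*The table acquires the labels of the exact run at a linear rate.* Call $l\ge1$ a ladder index if $D_l>\max_{0\le j<l}D_j$. The running maximum of the sequence $D$ increases only at ladder indices, and at such an index $l$ it increases by at most $L_l$. By (6) and (7), the number of ladder indices up to $k$ is at least
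$$D_k/L_k\ge(\eta-o(1))k.$$

Let $\mu(k)$ be the largest $s\ge0$ such that the first $s$ labels of the exact run occur among records $1,\dots,k$. The function $\mu$ is nondecreasing.

If $k\ge k_0$ is a ladder index, Lemma 3.3 shows that every record has the correct value after block $k$. The next replay in Step 1 then follows the exact run and opens its label number $\mu(k)+1$. Thus $\mu(k+1)\ge\mu(k)+1$ at every such index, and
$$\mu(k)\ge(\eta-o(1))k.\tag{8}$$

*The outputs eventually belong to the exact run.* Since $\omega_k\to\infty$, for all large $k$ and all $j\le k/\omega_k$ we have
$$D_{j-1}\le t_{j-1}\le kL_k/\omega_k\le\eta t_k\le D_k.$$
By Lemma 3.3, all records used in Step 3 are correct, whether or not $k$ is a ladder index. For $t_k\le n<t_{k+1}$, the output $x_n$ is therefore the point $\xi[M_n]$ of the exact run, where
$$M_n=\Big\lfloor\tfrac13\mu(\lfloor k/\omega_k\rfloor)\Big\rfloor\ge\Big(\frac\eta3-o(1)\Big)\frac{n}{(\ln n\,\ln\ln n)^2}.$$
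Here we used (6) and (8).

Lemma 3.2 now gives $x_n\to x^\dagger$ and bounds the upper limit in the statement by $4R\sqrt{3/(\kappa\eta)}$. Let $\eta\uparrow(1-2\rho)/2$ and use $4\sqrt6<10$. □

**Remark 3.1** The constant in Theorem 3.1 does not depend on $N$ or on the dimension. The faults cost only logarithmic factors relative to the bound of Lemma 3.2. The auditing argument uses no property of (3) except that it is deterministic, so it can also be applied to other deterministic schemes.

## 4 Parallel switching method

We now drop blindness, so a fault may be decided after the query is seen. We assume instead a known nondecreasing sequence $\beta_n\ge0$ with $\beta_n=o(n)$ such that $B_n\le\beta_n$ for all large $n$.

Repeating each query $2\beta_n+1$ times would leave only about $n/(1+\beta_n)$ steps of (3). Lemma 3.2 would then give a residual bound of order $\sqrt{(1+\beta_n)/n}$. The next algorithm does better. It limits the damage of each fault and verifies only the final candidates.

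**Algorithm 4.1 (Parallel switching method)**

**Initialization.** Set $A=2$ and $k=1$, and let the current output be $x_0$.

**Step 1.** Put
$$m=2^k,\qquad b=\lceil\beta_{2m}\rceil,\qquad s=\sqrt m+b,\qquad \alpha=A/s,\qquad \varepsilon=100As/m.$$
Epoch $k$ consists of the iterations $m<n\le2m$. Unused iterations are idle. A test is *positive* if it reports $\delta\le\varepsilon$, and *negative* otherwise.

**Step 2.** Put $z_0=x_0$. For $0\le t<\lfloor m/6\rfloor$, test $z_t$ and set $z_{t+1}=z_t+\alpha u_t$, where $u_t$ is chosen as follows.

- If the test is negative, $u_t$ is the reported unit vector.
- If the test is positive, *mark* $z_t$ and take $u_t=(x_0-z_t)/\|x_0-z_t\|$, with $u_t=0$ if $z_t=x_0$.

**Step 3.** List the marked points, with multiplicity, by increasing distance from $x_0$. Examine them in this order. Repeat the test at the current point until one of two things happens.

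- The negative results in this examination outnumber the positive ones. Then reject the point and go to the next.
- There are $b+1$ positive results. Then accept the point and end Step 3.

Step 3 also ends if the list is exhausted or $\lfloor m/6\rfloor$ tests have been used.

**Step 4.** If a point $z$ was accepted and $\|z-x_0\|\le A$, make $z$ the output from iteration $2m$ on. Otherwise double $A$. Set $k:=k+1$ and return to Step 1.

Call epoch $k$ *late* if $B_{2m}\le b$ and $s\le m/200$. All but finitely many epochs are late. Call a test faulty if one of its three iterations is faulty. A late epoch contains at most $b$ faulty tests.

**Lemma 4.1** *In a late epoch, any accepted point $z$ satisfies $\delta(z)\le\varepsilon$. If also $A\ge R$, then a point $z$ is accepted, and $\|z-x_0\|<R+\varepsilon$.*

*Proof* Among $b+1$ positive tests at least one is correct. This proves the first claim. Now assume $A\ge R$.

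We first show that at least $b+1$ marked points satisfy $\|z_t-x_0\|<R+\varepsilon$. Call step $t$ *regular* if $\langle u_t,x^\dagger-z_t\rangle\ge\varepsilon$. By Lemma 3.1(i), a correct negative test gives a regular step. A marked point with $\|z_t-x_0\|\ge R+\varepsilon$ also gives a regular step, because
$$\langle u_t,x^\dagger-z_t\rangle=\|z_t-x_0\|+\langle u_t,x^\dagger-x_0\rangle\ge\varepsilon.$$
If the assertion fails, there are therefore at most $2b$ irregular steps.

Since $s^2\ge m$, we have $\alpha\le\varepsilon$. A regular step thus satisfies
$$\|z_{t+1}-x^\dagger\|^2\le\|z_t-x^\dagger\|^2-\alpha\varepsilon.$$
An irregular step increases the distance to $x^\dagger$ by at most $\alpha$. This distance never exceeds $R+2b\alpha\le3A$, so an irregular step increases its square by at most $6A\alpha$. Summing over $t$ gives
$$(\lfloor m/6\rfloor-2b)\,\alpha\varepsilon\le A^2+12Ab\alpha\le13As\alpha.$$
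In a late epoch, $\lfloor m/6\rfloor-2b\ge m/7$. Hence $\varepsilon\le91As/m$, contrary to the definition of $\varepsilon$.

Next consider Step 3. A rejection uses $a$ positive and $a+1$ negative tests, for some $a\ge0$. If the rejected point has $\delta\le\varepsilon$, the $a+1$ negative tests were faulty. Otherwise the $a$ positive tests and the test that marked the point were faulty.

In either case the rejection accounts for $a+1$ faulty tests, and different rejections account for different tests. So there are at most $b$ rejections, and together they use at most $2b$ tests. Any single examination ends within $2b+1$ tests. Since $4b+1\le\lfloor m/6\rfloor$, one of the first $b+1$ points of the list is accepted. Its distance from $x_0$ is less than $R+\varepsilon$. □

**Theorem 4.1** *Assume Conditions 1 and 2 and $\Omega\ne\emptyset$. Let $\beta_n=o(n)$ be nonnegative and nondecreasing, and let $B_n\le\beta_n$ for all large $n$. Then the sequence generated by Algorithm 4.1 converges strongly to $P_\Omega(x_0)$, and*
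$$r(x_n)=O\big(n^{-1/2}+\beta_n/n\big).$$
*If $R\le1$ and $B_n\le\beta_n$ for every $n$, then the constant, and the index from which the estimate holds, depend only on $\kappa$ and $\{\beta_n\}$.*

*Proof* In a late epoch, $\varepsilon\le A/2$. If $A\ge2R$, Lemma 4.1 gives an accepted point within distance $R+\varepsilon\le A$ of $x_0$, so $A$ is not doubled. Hence $A$ is eventually constant.

From then on, every late epoch produces an output $z$ with $\|z-x_0\|\le A$ and $\delta(z)\le\varepsilon$, and $\varepsilon\to0$. If the final value of $A$ were less than $R$, Lemma 3.1(iii) would give $x_n\to x^\dagger$. This would contradict $\|x_n-x_0\|\le A<R$. Thus $A\ge R$. Lemma 4.1 now gives $\limsup\|x_n-x_0\|\le R$, and Lemma 3.1(iii) gives $x_n\to x^\dagger$.

For large $m=2^k$ and $2m\le n<4m$, Lemma 3.1(ii) yields
$$r(x_n)\le\frac{400A}{\sqrt\kappa}\cdot\frac sm\le\frac{400A}{\sqrt\kappa}\Big(\frac2{\sqrt n}+\frac{4(\beta_n+1)}n\Big).$$

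Under the additional assumptions, every epoch from some $k_1$ on is late, where $k_1$ depends only on $\{\beta_n\}$. Since $A\ge2\ge2R$, no doubling occurs in these epochs. Hence $A\le2^{k_1}$, and the estimate holds for $n\ge2^{k_1+1}$. □

In particular, $O(\sqrt n)$ arbitrarily placed faults leave the bound $O(n^{-1/2})$ intact. At positive density, plain majority voting still converges, but slowly.

**Proposition 4.1** *Assume Conditions 1 and 2 and $\Omega\ne\emptyset$, and let $\rho\in[0,1/2)$ be given. There is a deterministic method such that $x_n\to x^\dagger$ and $r(x_n)=O((\ln n)^{-1/2})$ whenever $\limsup B_n/n\le\rho$.*

*Proof* Choose an integer $q>1/(1-2\rho)$. Run (3) afresh for $M=2,4,8,\dots$ tests, and output $\xi[M]$ from the last completed run. Send the $k$-th query of this procedure in all iterations $q^{k-1}<n\le q^k$, and use the majority reply, or zero if there is none.

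For large $k$ we have $B_{q^k}<(q^k-q^{k-1})/2$, so all but finitely many runs are exact. After $k$ queries, the last completed run has $M\ge k/12$. Lemma 3.2 completes the proof. □

## 5 Lower bounds

In this section $H=C=\ell^2$, $N=1$, $f_1=0$ and $x_0=0$. Condition 1 holds, and a query reveals at most one value of $S=S_1$. A *method* is any rule that chooses its queries and outputs from the replies received so far. A randomized method may also use random choices.

Fix an integer $K\ge2$ and an orthonormal basis $\{e_{k,l}:k\ge1,\ 1\le l\le K\}$. Write $x(k,l)=\langle x,e_{k,l}\rangle$. Let $\Pi_k$ be the orthogonal projection onto the span of the vectors $e_{m,l}$ with $m\le k$, and let $\Pi_0=0$.

Let $\{\varepsilon_k\}$ be positive, nonincreasing and square summable. Given indices $j_k\in\{1,\dots,K\}$, put
$$p=\sum_k\varepsilon_ke_{k,j_k},\qquad \gamma_k=\frac{\varepsilon_k}{2K}.$$
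To define $Sx$, go through the levels $k=1,2,\dots$. At each level check the following rules in order, and stop at the first one that applies.

(R1) If $\|\Pi_{k-1}(x-p)\|\ge\varepsilon_k/4$, put $Sx=x-\Pi_{k-1}(x-p)$.

(R2) If $\sum_lx(k,l)\le\varepsilon_k/2$, put $Sx=x+\gamma_k\sum_le_{k,l}$.

(R3) If $x(k,l)\ge\gamma_k$ for some $l\ne j_k$, take the least such $l$ and put $Sx=x-\gamma_ke_{k,l}$.

If no rule ever applies, put $Sx=x$.

**Lemma 5.1** *The mapping $S$ satisfies Condition 2, and $Fix(S)=\{p\}$. Given $x$ and $j_1,\dots,j_{k-1}$, there is at most one value of $j_k$ for which $r(x)<\gamma_{k+1}$ is possible.*

*Proof* No rule applies at $p$, so $Sp=p$. Suppose that a rule of level $k$ defines $g=Sx-x$. In each of the three cases, direct substitution gives
$$\langle g,p-x\rangle\ge\|g\|^2,\qquad \|g\|\ge\gamma_k.$$
The first inequality gives $\|Sx-p\|\le\|x-p\|$.

By the second inequality, if $\|Sy-y\|<\gamma_{k+1}$, then no rule of level at most $k+1$ applies at $y$. In particular,
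$$\|Sy-y\|<\gamma_{k+1}\ \Longrightarrow\ \|\Pi_k(y-p)\|<\varepsilon_{k+1}/4.\tag{9}$$
Thus $Sy_n-y_n\to0$ implies $\Pi_m(y_n-p)\to0$ for every $m$. This proves both $Fix(S)=\{p\}$ and demiclosedness.

Finally, if $r(x)<\gamma_{k+1}$, then (9) gives
$$\|\Pi_k(x-p)\|<\gamma_{k+1}+\varepsilon_{k+1}/4\le\varepsilon_k/2.$$
Two different values of $j_k$ give points $\Pi_kp$ at distance $\sqrt2\,\varepsilon_k$, so at most one of them can satisfy this inequality. □

We call that value of $j_k$, if it exists, the *guess* of $x$ at level $k$.

Define $\widetilde S_k$ by the same rules as $S$, except that (R3) at level $k$ also allows $l=j_k$. If (R2) fails at level $k$, this modified rule applies. Hence $\widetilde S_k$ never uses a later level, and it depends only on $j_1,\dots,j_{k-1}$. When the modified rule selects $l$, we say that the reply *names* $l$. By construction,
$$\widetilde S_kx=Sx\quad\text{unless the reply names }j_k.\tag{10}$$

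**Theorem 5.1** *In each statement below, $S$ satisfies Condition 2.*

(i) *For every randomized method there are $S$ and a fixed set of faults with $B_n\le\lceil n/2\rceil$ for all $n$, such that $\mathbb P(x_n\to x^\dagger)\le1/2$.*

(ii) *Let $0<\rho<1/2$. For every deterministic method there are $S$ and a fixed set of faults with $B_n\le\rho n$ for all $n$, such that*
$$r(x_n)\ge\frac{c\rho}{\sqrt{\ln n}\,\ln\ln n}\quad\text{for infinitely many }n,$$
*where $c>0$ is an absolute constant.*

(iii) *Let $\{\beta_t\}$ be positive and nondecreasing, let $n\ge1$, and put*
$$\Lambda=1+\sum_{k\ge1:\ 2^{k-1}\le n}\frac{2^k}{\beta_{2^{k-1}}}.$$
*For every randomized method there are $S$ with $R\le1$, and faults decided after seeing the queries, such that $B_t\le\beta_t$ for all $t$ and*
$$\mathbb P\big(r(x_n)\ge1/(40\Lambda)\big)\ge3/4.$$

*Proof* (i) Let $e$ be a unit vector. Report the value $e$ in odd iterations and $-e$ in even ones. These replies fit both constant mappings $S\equiv e$ and $S\equiv-e$, each with $B_n\le\lceil n/2\rceil$. The events $\{x_n\to e\}$ and $\{x_n\to-e\}$ are disjoint, so one of them has probability at most $1/2$.

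(ii) Take $K=\lceil2/\rho\rceil+1\le3/\rho$ and $\varepsilon_k=1/(\sqrt k\ln(k+1))$. Suppose that $j_1,\dots,j_{k-1}$ have been chosen, and answer the iterations $2^{k-1}\le n<2^k$ by $\widetilde S_k$.

At least $K-1$ indices differ from the guess of $x_{2^k-1}$ at level $k$. Choose as $j_k$ one of them that was named at most $2^{k-1}/(K-1)$ times in these iterations. Declare faulty the iterations in this range that named it.

This inductive procedure defines $S$ and a fixed set of faults. By (10), all other replies are correct. For $2^{k-1}\le n<2^k$,
$$B_n\le\frac{2^k}{K-1}\le\rho n.$$
By Lemma 5.1, $r(x_{2^k-1})\ge\gamma_{k+1}\ge\rho\varepsilon_{k+1}/6$ for every $k$. This proves (ii).

(iii) Take $K=\lceil4\Lambda\rceil\le5\Lambda$, $\varepsilon_k=2^{-k}$ and $j_k=1$ for $k\ge2$. Choose $j_1$ uniformly at random, independently of the method. At iteration $t$, reply according to $\widetilde S_1$, unless doing so would make $B_t>\beta_t$. In that case reply correctly.

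Compare this run with the run that uses the same random choices and is always answered by $\widetilde S_1$. The latter is independent of $j_1$. Call an index $l$ *exposed* if, in the latter run, it is named more than $\beta_t$ times among the first $t$ iterations for some $t\le n$.

The times $2^{k-1}\le t<2^k$ expose at most $2^k/\beta_{2^{k-1}}$ indices. Thus at most $\Lambda$ indices are exposed or equal to the guess of $x_n$ at level 1. With probability at least $3/4$, $j_1$ is none of these. In that case the two runs agree up to iteration $n$ by (10), and
$$r(x_n)\ge\gamma_2=\frac1{8K}\ge\frac1{40\Lambda}.$$
By averaging, some fixed value of $j_1$ has the required property. □

**Remark 5.1** For $\beta_t=t^\theta$ with $1/2\le\theta<1$, we have $\Lambda=O(n^{1-\theta})$. Part (iii) then matches the uniform bound in Theorem 4.1. For $\beta_t=\rho t$ with $0<\rho<1/2$, it gives a worst-case lower bound of order $\rho/\ln n$ for randomized methods when the faults are not blind. Part (ii) matches Proposition 4.1 up to the factor $\ln\ln n$.

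The mappings in (ii) and (iii) are discontinuous, as Condition 2 permits, and the mapping in (iii) depends on $n$. We do not claim these bounds for nonexpansive mappings.

## 6 Conclusion

Under the hypotheses on the data in [14, Theorem 3.1], strong convergence to the nearest common solution remains possible when a set of iterations of any upper density below one half returns arbitrary values. For blind faults, random auditing achieves this almost surely, with a residual bound within logarithmic factors of $n^{-1/2}$. For arbitrarily placed faults with a known bound $\beta_n=o(n)$, a deterministic method attains $O(n^{-1/2}+\beta_n/n)$. The threshold one half is sharp, and at positive density a polynomial worst-case rate requires both randomization and blindness. Our analysis assumes that nonfaulty replies are exact, and we have not determined whether the logarithmic factors in Theorem 3.1 can be removed.
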